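# Nearest-Neighbor Conditional Mutual Information Estimation for Piecewise Lipschitz Distributions: Exact Limits and Sharp Bounds on the Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many measurements are part discrete and part continuous, and the discrete part may move with other variables, as when a detection limit depends on a covariate. We find the limit of the $k$-nearest-neighbor estimator of $I(X;Y|Z)$ due to Mesner and Shalizi, as $k\to\infty$ and $k/n\to0$, for piecewise Lipschitz distributions. These are mixtures of densities on Lipschitz surfaces, and they include such censoring models. The limit is the true value plus a geometric bias, which can be nonzero under the stated hypotheses of their consistency theorem. On this class the bias has no upper bound. For $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ it is at least $-\log\binom{p+q}{p}$, whatever the dimension of $Z$, and this constant is optimal. For scalar $X$ and $Y$, the estimator therefore loses at most one bit, and any smaller amount of information can be lost entirely. If $Z$ has a density and $p=q$, the worst loss is exactly $p$ bits. No dimension-free bound survives when Lipschitz is weakened to Hölder. Finally, slowly stretching $Z$ makes the estimator consistent for every piecewise Lipschitz distribution.

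## 1 Introduction

Conditional mutual information (CMI) measures the dependence that remains between two variables once a third is known. Scientific data often combine discrete and continuous parts, sometimes within one variable. A concentration censored at a detection limit is a familiar case. Mesner and Shalizi [1] proposed a nearest-neighbor estimator for such data. Their consistency theorem asks for a bounded conditional density ratio and a mild condition on point masses.

In every simulation of [1], the conditioning variable $Z$ is discrete. When $Z$ is continuous, the point masses of $X$ and $Y$ given $Z$ may move with $Z$. Part of the sample then lies on a sloping surface, although CMI remains finite. The estimator reads the slope as information, of either sign, and more data do not remove the error.

In this paper, we determine how much of the consistency theorem can be kept for piecewise Lipschitz distributions. We compute the limit of the estimator and prove an optimal lower bound on its bias. For scalar $X$ and $Y$, more than one bit of CMI always produces a positive limit, while any amount below one bit can be reported as zero. We then show that this guarantee fails for Hölder surfaces, and that a change in the shape of the neighborhoods restores consistency.

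## 2 Background

### 2.1 Information for Mixed Variables

Let $W=(X,Y,Z)\in\mathbb R^p\times\mathbb R^q\times\mathbb R^d$ have distribution $P$. When the derivative $f=dP_{XY|Z}/d(P_{X|Z}\times P_{Y|Z})$ exists, $I(X;Y|Z)=\mathbb E\log f(W)$; otherwise CMI is infinite. We use the chain rule freely [2]. Logarithms are natural, so one bit is $\log2$. The norm $\|\cdot\|$ is always $\ell_\infty$.

The letter $S$ runs over the four subspaces $XYZ$, $XZ$, $YZ$ and $Z$, and $W_S$ is the corresponding part of $W$. We attach the signs $\sigma_{XYZ}=\sigma_Z=1$ and $\sigma_{XZ}=\sigma_{YZ}=-1$.

### 2.2 Nearest-Neighbor Estimators

#### 2.2.1 Earlier estimators

Kraskov, Stögbauer, and Grassberger (KSG) [3] estimated mutual information by choosing a radius in the joint space and counting neighbors within that radius in each marginal space. Frenzel and Pompe [4] carried the idea over to CMI, and Gao, Kannan, Oh, and Viswanath [5] carried it over to mixed data. Rahimzamani, Asnani, Viswanath, and Kannan (RAVK) [6] combined the two extensions. Their Theorem 1 asserts asymptotic unbiasedness, for suitable $k$, when $\log f$ is integrable and there are finitely many point masses. They list densities on manifolds among the cases covered.

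#### 2.2.2 Mesner and Shalizi estimator of conditional mutual information

Given an i.i.d. sample $W_1,\dots,W_n$, let $\rho_i$ be the distance from $W_i$ to its $k$th nearest neighbor, and let
$$n_{S,i}=\#\{j\ne i:\|W_{S,j}-W_{S,i}\|\le\rho_i\}.$$
With $\psi$ the digamma function, Mesner and Shalizi (MS) set
$$\xi_i=\begin{cases}\sum_S\sigma_S\,\psi(n_{S,i})&\text{if }n_{XYZ,i}=k,\\ \sum_S\sigma_S\log n_{S,i}&\text{if }n_{XYZ,i}>k,\end{cases}\qquad \hat I_n=\frac1n\sum_{i=1}^n\xi_i,$$
and report $\hat I_n^+=\max\{\hat I_n,0\}$. Throughout this paper,
$$k=k_n\to\infty\quad\text{and}\quad k/n\to0.\tag{1}$$
Changing each term of $\xi_i$ by $O(1/k)$ has no effect on our limits, so they also apply to the CMI estimator in [6, Algorithm 1]. The later variant of Popescu, Gerhardus, and Runge [7] has the same formula as MS on numerical data.

Theorem 3.1 of [1] states that $\mathbb E\hat I_n^+\to I(X;Y|Z)$ if $f$ is bounded and the point masses of $P$ are nowhere dense. We call these two assumptions the *MS conditions*. The proof relies on [1, Lemma E.9], which identifies $f$ with a limit of ratios of ball probabilities. The argument for that lemma uses a product measure dominating the whole of $P$. This requirement is not among the MS conditions, and it fails when point masses move continuously with $Z$.

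### 2.3 Known Limitations

Gao, Ver Steeg, and Galstyan [8] and Lord, Sun, and Bollt [9] observed that KSG is biased when its neighborhoods fit the local geometry of the data poorly. Gorle and Weissman [10] derive a bias law in a Gaussian model with shrinking noise. These works concern unconditional information at finite resolution. The bias studied here persists as $n\to\infty$ for one fixed distribution with finite CMI.

Shah and Peters [11] and Sutherland [12] prove impossibility theorems for conditional independence tests by hiding dependence in arbitrarily fine oscillations in $Z$. Their results do not determine what an estimator does on a fixed piecewise linear model. To our knowledge, neither the limit nor the bounds below have appeared before.

### 2.4 Sections of the Cube

Write $|\cdot|$ for volume in the appropriate dimension; in dimension zero it is counting measure. Let $Q=[-\frac12,\frac12]^N$, and let $F$ be a subspace of codimension $c$, where $1\le c<N$. The theorems of Vaaler [13] and Ball [14] give, respectively, the two sides of
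$$1\le|Q\cap F|\le2^{c/2}.\tag{2}$$
Livshyts, Paouris, and Pivovarov [15, Theorem 1.1] show that there are $\gamma_i\in[0,1]$ with $\sum_i\gamma_i=c$ such that, for all bounded probability densities $f_i$ on $\mathbb R$,
$$\operatorname*{ess\,sup}_{w\in F^\perp}\int_{w+F}\prod_if_i(x_i)\,dx\le2^{c/2}\prod_i(\sup f_i)^{\gamma_i}.\tag{3}$$
We also use an inequality of dual Loomis–Whitney type, a family begun by Meyer [16] and developed for functions in [17]. Lemma G.3 proves the form we need, for which we claim no novelty.

## 3 Limit of the Estimator

We first describe the distributions under study.

**Definition 3.1.** A *chart* with constant $L\ge1$ is a map
$$\Phi(t,u,v)=\big(x(t,u),\,y(t,v),\,z(t)\big),\qquad(t,u,v)\in[0,1]^m\times[0,1]^a\times[0,1]^b,$$
where $m,a,b\ge0$, such that the maps $\Phi_Z:t\mapsto z$, $\Phi_{XZ}:(t,u)\mapsto(x,z)$ and $\Phi_{YZ}:(t,v)\mapsto(y,z)$ change distances by a factor between $1/L$ and $L$. The same is then true of $\Phi_{XYZ}=\Phi$.

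**Definition 3.2.** A distribution is *piecewise Lipschitz* if it is the distribution of $\Phi_J(\Theta)$, where:

1. $J$ is a random positive integer and each $\Phi_j$ is a chart with constant $L_j$;
2. given $J=j$, the parameter $\Theta=(T,U,V)$ has a density $\varphi_j$ on the domain of $\Phi_j$;
3. $H(J)+\mathbb E\log L_J+\mathbb E\log^+\varphi_J(\Theta)<\infty$.

The pieces may overlap and have different dimensions, and the densities need not be continuous. For finitely many pieces with bounded densities, the last condition is automatic. Cutting space into unit cubes shows that the class also contains every bounded density, in any mix of integer-valued and continuous coordinates, with $\mathbb E\log(1+\|W\|)<\infty$.

The use of separate parameters $u$ and $v$ may look restrictive. For smooth pieces, it is forced by the existence of $f$.

**Proposition 3.1.** *Let $P$ be a finite mixture of bounded, compactly supported densities on $C^1$ submanifolds, on each of which the projections to $XZ$, $YZ$ and $Z$ have constant rank. If $f$ exists, then $P$ is piecewise Lipschitz.*

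Appendix A contains the proof.

By Rademacher's theorem, a chart is differentiable at almost every $\theta=(t,u,v)$. At such a point, define
$$V_S=\big|\{h:\|D\Phi_S\,h\|\le1\}\big|,\qquad\beta(\theta)=\log\frac{V_{XYZ}\,V_Z}{V_{XZ}\,V_{YZ}},\tag{4}$$
with each volume taken in the parameter space of $\Phi_S$. Write $\beta_j$ for this function on chart $j$.

**Theorem 3.2.** *Assume (1) and let $P$ be piecewise Lipschitz. Then $I(X;Y|Z)$ and $\operatorname{bias}(P)=\mathbb E\beta_J(\Theta)$ are finite, and*
$$\hat I_n\to I(X;Y|Z)+\operatorname{bias}(P)\quad\text{in }L^1.$$

Appendix B contains the proof.

The bias can be read as a correlation. Let $\tau$ be uniform on the symmetric convex body $K=\{h:\|Dz\,h\|\le1\}$. Put
$$\alpha_X(h)=\big|\{h':\|\partial_tx\,h+\partial_ux\,h'\|\le1\}\big|,$$
and define $\alpha_Y$ in the same way. Fubini's theorem turns (4) into
$$e^\beta=\frac{\mathbb E[\alpha_X(\tau)\alpha_Y(\tau)]}{\mathbb E\alpha_X(\tau)\;\mathbb E\alpha_Y(\tau)}.\tag{5}$$
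Thus $\beta=0$ if either function is constant on $K$. This happens when $Z$ is discrete, as in the simulations of [1]. It also happens when $Y$ has a density given $Z$, and when $Y$ is a 1-Lipschitz function of $Z$, as in the first experiment of [6].

### 3.1 Sharp Bounds

Section 4 shows that the bias can be any positive number. Our main result is that it has a floor, which depends neither on the Lipschitz constants nor on the dimension of $Z$.

**Theorem 3.3.** *Every piecewise Lipschitz distribution satisfies*
$$\operatorname{bias}(P)\ge-\log\binom{p+q}{p}.$$
*Conversely, let $0<I<\log\binom{p+q}p$. There is a piecewise Lipschitz distribution, with $d=2pq$ and finitely many affine charts, that meets the MS conditions, has $I(X;Y|Z)=I$, and satisfies $\mathbb P(\hat I_n^+=0)\to1$ under (1).*

Appendix C contains the proof.

Except when $p=q=1$, the extremal examples place $Z$ on a tilted subspace. Say that $Z$ is *coordinatewise mixed* if, on each chart, $z$ takes values in a translate of an $m$-dimensional coordinate subspace. This holds, for instance, whenever $Z$ has a Lebesgue density. Let $\Delta(p,q)$ be the supremum of $-\operatorname{bias}(P)$ over all $d$ and all piecewise Lipschitz $P$ of this kind.

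**Theorem 3.4.** *We have $\Delta(p,p)=p\log2$. For all $p\le q$,*
$$\frac p2\log\Big\lfloor1+\frac qp\Big\rfloor\le\Delta(p,q)\le\frac p2\log\Big(4\pi e\Big(1+\frac qp\Big)\Big).$$
*Hence $\Delta(p,q)=\frac12\log\binom{p+q}p+O(p)$ for $p\le q$. The lower bounds already hold with $Z$ uniform on a cube.*

Appendix D contains the proof.

The Lipschitz assumption cannot be replaced by Hölder continuity of any order below one. With rougher surfaces, scalar variables can lose nearly $(d-1)/2$ bits.

**Theorem 3.5.** *Fix a sequence $k_n$ satisfying (1), a dimension $d=2s+1\ge3$, and $0<I<s\log2$. There are scalar variables*
$$X=g_1(Z)+2\eta,\qquad Y=g_2(Z)+2\eta$$
*that meet the MS conditions, have $I(X;Y|Z)=I$, and satisfy $\mathbb P(\hat I_n^+=0)\to1$ along a subsequence. Here $Z$ has a bounded density on $\mathbb R^d$, $\eta$ is independent of $Z$ and takes finitely many values, and $g_1,g_2$ are Hölder continuous of every order below one on the support of $Z$.*

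Appendix E contains the proof.

### 3.2 Consistency

The estimators in [1], [4] and [6] differ in their handling of ties and in their use of $\psi$ and $\log$. Adjustments of this kind cannot remove the bias.

**Proposition 3.6.** *Assume (1). Let $Z$ be uniform on $[0,1]$ and let $\kappa\ge2$ be an integer. Under $P_0$, let $X=Y=\kappa Z$, so CMI is $0$. Under $P_1$, let $X=Y$ be uniform on $\{1,\dots,\kappa\}$ and independent of $Z$, so CMI is $\log\kappa$. If $\sup|h_n|=o(n/k)$, then the expectations of*
$$\frac1n\sum_{i=1}^nh_n(\rho_i,n_{XYZ,i},n_{XZ,i},n_{YZ,i},n_{Z,i})$$
*under $P_0$ and $P_1$ differ by $o(1)$.*

Appendix F contains the proof.

Changing the shape of the neighborhoods does remove it. A separate bandwidth for the conditioning variable is customary in conditional density estimation [18]. In that spirit, let $\hat I_{n,\lambda}$ be $\hat I_n$ computed from the points $(X_i,Y_i,\lambda Z_i)$.

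**Theorem 3.7.** *Suppose $k\to\infty$, $\lambda_n\to\infty$ and $\lambda_n^dk/n\to0$. Then $\hat I_{n,\lambda_n}\to I(X;Y|Z)$ in $L^1$ for every piecewise Lipschitz distribution.*

This is proved with Theorem 3.2 in Appendix B. No knowledge of the pieces is needed. For example, $k=\lceil\sqrt n\rceil$ and $\lambda_n=\log n$ always qualify.

## 4 Examples

Both examples have no point masses and a bounded $f$, so they meet the MS conditions and the distributional assumptions of [6]. Each contradicts [1, Theorem 3.1] and [6, Theorem 1] as stated. The limits are calculated from Theorem 3.2.

The first example is censoring at a moving detection limit. Fix $\kappa>1$. Let $Z\sim\text{Uniform}(0,1)$ and $X^*,Y^*\sim\text{Uniform}(0,\kappa)$ be independent, and observe
$$X=\max\{X^*,\kappa Z\},\qquad Y=\max\{Y^*,\kappa Z\}.$$
Then $X$ and $Y$ are independent given $Z$. If either is uncensored, $\beta=0$ by (5). Both are censored with probability $\mathbb EZ^2=1/3$. In that case $V_Z=2$ and the other three volumes equal $2/\kappa$. Therefore
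$$I(X;Y|Z)=0,\qquad\hat I_n\to\tfrac13\log\kappa.$$

The second example hides a shared bit. Let $Z$ be uniform on $[0,1]^2$, let $\eta\in\{0,1\}$ be an independent fair coin, and let $\kappa\ge2$ be an integer. Set
$$X=\frac{\eta+\operatorname{frac}(\kappa(Z_1+Z_2))}2,\qquad Y=\frac{\eta+\operatorname{frac}(\kappa(Z_1-Z_2))}2.$$
All four coordinates are uniform on $[0,1]$, so they are already on a common scale. In the coordinates $h'=(h_1+h_2)/2$ and $h''=(h_1-h_2)/2$, the body $K$ is the diamond $|h'|+|h''|\le1$. The variables $X$ and $Y$ impose $|h'|\le1/\kappa$ and $|h''|\le1/\kappa$, respectively. Up to a common factor,
$$V_Z=2,\qquad V_{XZ}=V_{YZ}=\frac4\kappa-\frac2{\kappa^2},\qquad V_{XYZ}=\frac4{\kappa^2}.$$
Therefore
$$I(X;Y|Z)=\log2,\qquad\hat I_n\to-2\log\Big(1-\frac1{2\kappa}\Big).$$
For $\kappa=50$, the true value is about $0.693$ and the limit is about $0.020$.

## 5 Conclusion

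On piecewise Lipschitz distributions, the nearest-neighbor estimator measures CMI plus a term set by the slopes of the surfaces that carry the data. This term can create any amount of apparent dependence. It can conceal at most $\log\binom{p+q}p$, and that constant cannot be improved. Stretching $Z$ removes it in the limit.

All of these results are asymptotic and require $k\to\infty$. We give no convergence rate for the stretched estimator, and choosing $\lambda$ in a finite sample remains open. The exact value of $\Delta(p,q)$ for $p\ne q$ is also open.

## Appendix A: Proof of Proposition 3.1

Fix a point on one of the submanifolds $\mathcal M$. By the constant rank theorem, a small neighborhood of it projects submersively onto submanifolds of the $XZ$, $YZ$ and $Z$ spaces. The first two images submerse onto the third. We may therefore choose $C^1$ coordinates $t$ on the third image and extend them to coordinates $(t,u)$ and $(t,v)$ on the first two.

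After shrinking and rescaling, these coordinates define a chart $\Phi$. Locally $\mathcal M=\Phi(\mathcal M')$, where $\mathcal M'$ is a submanifold of the cube that submerses onto $(t,u)$ and onto $(t,v)$. By compactness, $P$ is a finite mixture of distributions $P_j$, each with a bounded density on a compact part of one such piece.

Under $P_j$, both $(T,U)$ and $(T,V)$ have Lebesgue densities. Since $P_j\ll P$ and $f$ exists, the conditional distribution of $(U,V)$ given $T$ is dominated by a product measure. It is then dominated by the product of its own marginals, so $(T,U,V)$ has a Lebesgue density. Hence $\mathcal M'$ has full dimension, and this density is bounded. ∎

## Appendix B: Proof of Theorems 3.2 and 3.7

We treat $\lambda=1$ and $\lambda=\lambda_n\to\infty$ together. In both cases we may assume $\lambda\ge1$, and $\lambda^dk/n\to0$. Balls are closed and taken in the norm $\max\{\|x\|,\|y\|,\lambda\|z\|\}$.

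Write $W_1=\Phi_J(\Theta)$. For a measure $\mu$ on subspace $S$, let $\mu(r)$ be the mass of the ball of radius $r$ about $W_{S,1}$. Define
$$R(r)=\frac{P_{XYZ}(r)P_Z(r)}{P_{XZ}(r)P_{YZ}(r)}.$$

**Step 1: Replacing counts by probabilities.** Choose $r_n\in(\rho_1,\rho_1+1/n)$ close enough to $\rho_1$ that the four counts are unchanged. In particular, $r_n>0$. Every count is at least $k$, and $|\psi(i)-\log i|\le1/i$. Condition on $W_1$ and apply Lemma G.1 in each subspace. Since $\sum_S\sigma_S=0$,
$$\mathbb E|\xi_1-\log R(r_n)|=O(k^{-1/2}).\tag{6}$$
This holds for every distribution, and also with $\rho_1$ in place of $r_n$.

**Step 2: The radius shrinks.** Fix $\varepsilon,\delta>0$ and a bounded cube of probability at least $1-\varepsilon$. Split it into $O(\lambda^d)$ cells of diameter at most $\delta$. A sample point in the cube with $\rho_i>\delta$ lies in a cell holding at most $k$ sample points. By exchangeability,
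$$\mathbb P(\rho_1>\delta)\le\varepsilon+O(\lambda^dk/n).$$
So $r_n\to0$ in probability.

**Step 3: Separating information from geometry.** Condition on $J=j$, where $\pi_j=\mathbb P(J=j)>0$. Let $P_{j,S}$ be the conditional distribution of $W_S$. Let $\Lambda_{j,S}$ be the image under $\Phi_{j,S}$ of the uniform distribution on its domain. Then
$$\log R(r)=-\sum_S\sigma_S\log\frac{P_{j,S}(r)}{P_S(r)}+\sum_S\sigma_S\log\frac{P_{j,S}(r)}{\Lambda_{j,S}(r)}+\sum_S\sigma_S\log\Lambda_{j,S}(r).\tag{7}$$

We have $dP_{j,S}/dP_S=\mathbb P(J=j|W_S)/\pi_j\le1/\pi_j$. Because $\Phi_{j,S}$ is injective, $dP_{j,S}/d\Lambda_{j,S}$ is the corresponding marginal $\varphi_{j,S}$ of $\varphi_j$. Data processing gives
$$\mathbb E[\log^+\varphi_{j,S}\mid J=j]\le1+\mathbb E[\log^+\varphi_j\mid J=j].$$

By Lemma G.2, each logarithm in the first two sums of (7), at $r=r_n$, converges in conditional $L^1$ to the logarithm of the corresponding derivative. Its conditional $L^1$ norm is at most a constant times
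$$1+\log(1/\pi_j)+\mathbb E[\log^+\varphi_j\mid J=j].$$
This is summable against $\pi_j$, so the convergence also holds unconditionally.

The limit of the first sum, including its sign, has mean
$$-\sum_S\sigma_SI(J;W_S)=I(X;J|Z)-I(X;J|Y,Z).$$
The limit of the second has mean $I(U;V|T,J)=I(X;Y|Z,J)$. All these terms are finite. Expanding $I(X;Y,J|Z)$ in two ways shows that their total is $I(X;Y|Z)$.

**Step 4: The geometric term.** Drop the index $j$ and write $\Theta=(t,u,v)$. The mass $\Lambda_S(r)$ is the volume of the set of parameters mapped into the ball. Within the unit cube, and in the coordinates belonging to $S$, this set is contained in the box
$$\|t'-t\|\le Lr/\lambda,\qquad\|u'-u\|\le Lr,\qquad\|v'-v\|\le Lr.$$
It contains the same box with $1/L$ in place of $L$.

An interval of radius $h$ centered in $[0,1]$ meets $[0,1]$ in length between $\min\{h,1\}$ and $2\min\{h,1\}$. So $\Lambda_S(r)$ is within a factor $(2L)^{p+q+d}$ of
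$$\min\{r/\lambda,1\}^m\min\{r,1\}^{e_S},$$
where $e_S=a+b,\ a,\ b,\ 0$ for $S=XYZ,\ XZ,\ YZ,\ Z$. These powers cancel in (7). The third sum is therefore bounded in absolute value by the integrable variable $4(p+q+d)\log(2L_J)$.

It remains to find its limit at an interior point of differentiability.

*Case 1: $\lambda=1$.* Center the parameter set at $\Theta$ and dilate it by $1/r$. It stays in a fixed bounded box. By differentiability, it lies between $1-o(1)$ and $1+o(1)$ times $\{h:\|D\Phi_Sh\|\le1\}$ as $r\to0$. Hence $\Lambda_S(r)/r^{m+e_S}\to V_S$, and the third sum tends to $\beta(\Theta)$.

*Case 2: $\lambda\to\infty$.* If $\|z(t')-z(t)\|\le r/\lambda$, then $\|x(t',u')-x(t,u')\|\le L^2r/\lambda$ for every $u'$. Put
$$\omega_X(r)=\big|\{u':\|x(t,u')-x(t,u)\|\le r\}\big|,$$
and define $\omega_Y$ likewise. By Fubini's theorem, $\Lambda_{XZ}(r)/\Lambda_Z(r)$ lies between the values of $\omega_X$ at $r(1\pm L^2/\lambda)$. The same holds for $YZ$ with $\omega_Y$, and for $XYZ$ with $\omega_X\omega_Y$. As in Case 1, $\omega_X(r)/r^a$ and $\omega_Y(r)/r^b$ have positive limits as $r\to0$. So the third sum tends to $0$.

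In both cases, Step 2 and dominated convergence give convergence in $L^1$ at $r=r_n$.

**Step 5: Averaging.** We have shown that $\xi_1$ converges in $L^1$ to an integrable function of $(J,\Theta)$ whose mean is the claimed limit. Exchangeability and the $L^1$ law of large numbers finish the proof. ∎

## Appendix C: Proof of Theorem 3.3

**The bound.** We bound $\beta$ at each point of differentiability. The maps $\partial_ux$ and $\partial_vy$ are injective. Let $\Pi_X$ and $\Pi_Y$ be the orthogonal projections onto the orthogonal complements of their ranges, which have dimensions $p'=p-a$ and $q'=q-b$. If any of $m,p',q'$ is zero, (5) gives $\beta=0$. Assume all three are positive.

Let $\chi_X$ and $\chi_Y$ be uniform on $[-1,1]^p$ and $[-1,1]^q$, independent of each other and of $\tau$. The vector $\Pi_X\chi_X$ has the even, log-concave density
$$g_X(s)=2^{-p}\,\big|[-1,1]^p\cap(s+\operatorname{range}\partial_ux)\big|.$$
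The function $\alpha_X(h)$ is a constant multiple of $g_X(\Pi_X\partial_tx\,h)$. The same statements hold for $Y$.

Now define
$$\zeta_X=\Pi_X(\chi_X-\partial_tx\,\tau),\qquad\zeta_Y=\Pi_Y(\chi_Y-\partial_ty\,\tau).$$
This pair has density
$$g(s,s')=\mathbb E\big[g_X(s+\Pi_X\partial_tx\,\tau)\,g_Y(s'+\Pi_Y\partial_ty\,\tau)\big].$$
It is even, and it is log-concave by Prékopa's theorem. Equation (5) becomes
$$e^\beta=\frac{g(0,0)}{\int g(0,s')\,ds'\int g(s,0)\,ds}.\tag{8}$$
In other words, $\beta$ is the pointwise mutual information of $\zeta_X$ and $\zeta_Y$ at the origin. This pair lives in dimension $p'+q'$, however large $d$ is. Lemma G.3 gives
$$e^\beta\ge\binom{p'+q'}{p'}^{-1}\ge\binom{p+q}p^{-1}.$$

**Sharpness.** Let $T'$ and $T''$ be independent and uniform on $[0,1]^p$ and $[0,1]^q$. Let $\eta$ be an independent integer variable with finitely many values and entropy $I$. For $\kappa\ge2$, set
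$$Z=(T_i'+T_j'',\;T_i'-T_j'')_{i\le p,\,j\le q},\qquad X=\kappa(T'+2\eta\mathbf 1),\qquad Y=\kappa(T''+2\eta\mathbf 1).$$
Each value of $\eta$ gives an affine chart with $a=b=0$. Given $Z$, both $X$ and $Y$ are one-to-one functions of $\eta$. So $I(X;Y|Z)=I$ and $f$ is bounded. There are no point masses.

Here $K=\{(h',h''):\|h'\|+\|h''\|\le1\}$. Therefore
$$V_Z=2^{p+q}\binom{p+q}p^{-1},\qquad V_{XYZ}=(2/\kappa)^{p+q},$$
$$V_{XZ}\ge(2/\kappa)^p(2-2/\kappa)^q,\qquad V_{YZ}\ge(2/\kappa)^q(2-2/\kappa)^p.$$
It follows that
$$\operatorname{bias}(P)\le-\log\binom{p+q}p-(p+q)\log(1-1/\kappa).$$
For large $\kappa$, the limit in Theorem 3.2 is negative, so $\mathbb P(\hat I_n^+=0)\to1$. ∎

## Appendix D: Proof of Theorem 3.4

**Upper bounds.** Keep the notation of Appendix C, with $m,p',q'\ge1$. Now $Dz\,\tau$ is uniform on an $m$-dimensional coordinate cube. So $\Xi=\frac12(Dz\,\tau,\chi_X,\chi_Y)$ is uniform on $Q=[-\frac12,\frac12]^{m+p+q}$.

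Write $\zeta_X=A_1\Xi$ and $\zeta_Y=A_2\Xi$, and let $E$ and $F$ be the kernels of $A_1$ and $A_2$. The stacked matrix $A$ has full row rank $p'+q'$. For any matrix $A_0$ of full row rank, the density of $A_0\Xi$ is continuous at the origin, where it equals $|Q\cap\ker A_0|/\sqrt{\det A_0A_0^\top}$. Hence (8) reads
$$e^\beta=\frac{|Q\cap E\cap F|}{|Q\cap E|\,|Q\cap F|}\left(\frac{\det A_1A_1^\top\,\det A_2A_2^\top}{\det AA^\top}\right)^{1/2}.\tag{9}$$
The last factor is at least one by Fischer's determinant inequality. By (2), $e^\beta\ge2^{-(p+q)/2}$. This proves $\Delta(p,p)\le p\log2$.

For the second bound, let $\Xi'$ be uniform on $Q\cap F$. Given a vector $\theta$, apply (3) to the densities on $[-\frac12,\frac12]$ proportional to $e^{\theta_ix}$. Their normalizing constants lie in $[1,e^{\theta_i^2/24}]$, so their suprema are at most $e^{|\theta_i|/2}$. The integral in (3) is log-concave in $w$ and continuous at $w=0$, so the bound holds there. Using $|Q\cap F|\ge1$ and $\gamma_i|\theta_i|/2\le\theta_i^2/8+\gamma_i/2$, we obtain
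$$\mathbb Ee^{\langle\theta,\Xi'\rangle}\le2^{q'/2}\exp\sum_i\Big(\frac{\theta_i^2}{24}+\frac{\gamma_i|\theta_i|}2\Big)\le\exp\Big(q'+\frac{\langle\theta,\theta\rangle}6\Big).$$

Let $G$ be the orthogonal complement of $E\cap F$ in $F$; it has dimension $p'$. Let $\zeta$ be the orthogonal projection of $\Xi'$ onto $G$. Average the last inequality over $\theta$ distributed as $\sqrt2$ times a standard Gaussian vector in $G$. This gives
$$\mathbb Ee^{\langle\zeta,\zeta\rangle}\le e^{q'}3^{p'/2},$$
so $\mathbb E\langle\zeta,\zeta\rangle\le p'+q'$ by Jensen's inequality.

The density of $\zeta$ is even and log-concave. Its maximum is therefore its value at zero, which is $|Q\cap E\cap F|/|Q\cap F|$. Differential entropy is at least minus the logarithm of the maximum density. It is at most the entropy of the isotropic Gaussian with the same second moment. Thus
$$\frac{|Q\cap E\cap F|}{|Q\cap F|}\ge\big(2\pi e(1+q'/p')\big)^{-p'/2}.$$
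Together with (9) and $|Q\cap E|\le2^{p'/2}$, this yields
$$-\beta\le\frac{p'}2\log\big(4\pi e(1+q'/p')\big).$$
The right side increases in both $p'$ and $q'$, which proves the upper bound.

**Lower bounds.** Let $s=\lfloor1+q/p\rfloor\ge2$. Take $Z$ uniform on $[0,1]^{ps}$ and split its coordinates into $p$ blocks of length $s$. Let $X$ list $\kappa$ times the block sums. Let $Y$ list $\kappa$ times the $p(s-1)\le q$ successive differences within blocks, padded with zeros.

As $\kappa\to\infty$, the ratio (5) tends to the joint density at zero of the sums and differences of $\tau$, divided by the product of the two marginal densities. Evaluate this as in (9). Sums and differences are orthogonal, so the determinant factor is one. With $Q_s=[-\frac12,\frac12]^s$, the limit is
$$\big(|Q_s\cap\mathbf 1^\perp|\,|Q_s\cap\mathbb R\mathbf 1|\big)^{-p}.$$
The diagonal has length $\sqrt s$, so (2) bounds this by $s^{-p/2}$. When $s=2$, both sections have length $\sqrt2$ and the limit is $2^{-p}$. ∎

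## Appendix E: Proof of Theorem 3.5

The idea is that, at selected scales, one Hölder function can record $s$ coordinates of $Z$. Scalar variables then imitate the vector example of Appendix D.

**Constants.** Let $\eta$ be an integer variable with finitely many values and entropy $I$. Write $\pi_\eta$ for the probability of its observed value and $\pi_*$ for the smallest such probability. Choose integers $M\ge2$ and $M'\ge4M/\pi_*$ such that
$$I<I_0:=s\log\big(2(1-1/M)^2\big).$$
Put $B=M'+2$, $C=2B^{s+1}$, $\gamma=\prod_{j\ge1}(1-2^{-j})>0$ and $\omega=\gamma^{-2s}$.

**A Cantor set.** Start with the level-0 interval $[0,1]$ and $\ell_0=\delta_0=1$. At stage $j$, cut every level-$(j-1)$ interval into $N_j$ *parts* of length $\ell_j=\delta_{j-1}/N_j$. The level-$j$ intervals are the closed initial segments of these parts, of length $\delta_j=(1-2^{-j})\ell_j$. We take
$$N_j=\big\lceil\delta_{j-1}(4M\omega\,n_j/k_{n_j})^{1/d}\big\rceil,$$
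with $n_j$ increasing so fast that $N_j>\max\{C,2^{j^2}\}$. Then
$$k_{n_j}/n_j=(1+o(1))\,4M\omega\,\ell_j^d.\tag{10}$$
Let $\Gamma$ be the set of points that lie in an interval of every level. It has measure $\gamma$. It fills a fraction $\prod_{i\ge j}(1-2^{-i})$ of each stage-$j$ part; this fraction is at least $\gamma$ and tends to one.

**The distribution.** For $t_i\in\Gamma$, let $\nu_j(t_i)$ be the position of its level-$j$ interval within the parent interval. For $t\in\Gamma^s$, define
$$e_j(t)=\sum_{i=1}^sB^{i-1}\big(\nu_j(t_i)\bmod B\big),\qquad g(t)=\sum_{j\ge1}B\ell_j\,e_j(t).$$
The terms of $g$ with index above $j$ sum to a number in $[0,C\ell_{j+1}]$. In particular, $0\le g<1$.

If two points of $\Gamma^s$ are first separated at level $j$, their distance is at least $2^{-j}\ell_j$, and their values of $g$ differ by at most $C\ell_j$. Since $\ell_j\le2^{-j^2}$, the function $g$ is Hölder of every order below one.

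Let $T_0$ be uniform on $[0,1]$ and let $T',T''$ be uniform on $\Gamma^s$, with these three and $\eta$ independent. Set
$$Z=(T_0,\;T'+T'',\;T'-T''),\qquad X=g(T')+2\eta,\qquad Y=g(T'')+2\eta.$$
Then $Z$ has a bounded density. As in Appendix C, the MS conditions hold and $I(X;Y|Z)=I$. We use the notation of Appendix B with $\lambda=1$.

**Step 1: $R$ is bounded above.** Let $t\in\Gamma$ and $0<h\le\delta_i$. We claim that the points of $\Gamma$ within $h$ of $t$, and in the same level-$i$ interval, have measure at least $\gamma h/8$. Let $l>i$ be least with $\ell_l\le h/4$. The level-$(l-1)$ interval containing $t$ has length at least $h/8$. Its parts that meet $[t-h/2,t+h/2]$ lie within $h$ of $t$ and have total length at least $h/8$. This proves the claim.

For $0<r\le1$, choose $i\ge0$ with $C\ell_{i+1}<r\le C\ell_i$, and put $h=r/(2C)\le\delta_i$. Consider the points that share the center's value of $\eta$ and its level-$i$ intervals, and whose $d$ parameters are all within $h$ of the center's. They all lie in the joint ball of radius $r$. Hence $P_{XYZ}(r)\ge\pi_*(h/8)^d$, while $P_Z(r)\le\omega(2r)^d$.

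For $r>1$, use $P_{XYZ}(r)\ge P_{XYZ}(1)$. In both ranges, $R(r)\le P_Z(r)/P_{XYZ}(r)$ is bounded by a constant.

**Step 2: $R$ at scale $\ell_j$.** With probability tending to one as $j\to\infty$, every coordinate of $T'$ and $T''$ is farther than $M'\ell_j$ from the ends of its level-$(j-1)$ interval, and $T_0$ is that far from $0$ and $1$. Work on this event, with $M\ell_j\le r\le M'\ell_j$ and $j$ large.

Take any point in the $Z$-ball. It shares the center's level-$(j-1)$ intervals, and its positions $\nu_j$ differ from the center's by less than $B$. So its value of $e_j(T')$ agrees with the center's exactly when all level-$j$ intervals of $T'$ agree. If they agree, the values of $g$ differ by at most $C\ell_{j+1}<\ell_j$. Otherwise they differ by more than $(B-1)\ell_j>r$.

Thus the $XZ$-ball consists of the points of the $Z$-ball that share $\eta$ and the level-$j$ intervals of $T'$. The $YZ$-ball is described in the same way with $T''$.

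In parameter space, the $Z$-ball is the product of an interval of length $2r$ and $s$ diamonds $|h_i'|+|h_i''|\le r$. Since $r\ge2\ell_j$, we get, uniformly in $r$,
$$P_Z(r)\le2r\omega\,(2r^2)^s,\qquad P_{XYZ}(r)=(1+o(1))\,2r\omega\,\pi_\eta\,\ell_j^{2s},$$
$$P_{XZ}(r),\ P_{YZ}(r)\ge(1-o(1))\,2r\omega\,\pi_\eta\,\big(2\ell_j(r-\ell_j)\big)^s.$$
Consequently,
$$\log R(r)\le-\log\pi_\eta-I_0+o(1).\tag{11}$$

**Step 3: The estimator uses this scale.** Let $n=n_j$. By (10), on the event of Step 2,
$$P_{XYZ}(M\ell_j)\le(\tfrac12+o(1))\frac kn,\qquad P_{XYZ}(M'\ell_j)\ge(2-o(1))\frac kn.$$
As $k\to\infty$, Chebyshev's inequality gives $M\ell_j\le\rho_1\le M'\ell_j$ with probability tending to one.

Step 1, (6) and (11) now imply $\mathbb E(\xi_1+\log\pi_\eta+I_0)^+\to0$. Averaging over the sample gives $\hat I_{n_j}\le I-I_0+o_P(1)$. Since $I<I_0$, the theorem follows. ∎

## Appendix F: Proof of Proposition 3.6

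Condition on $W_1$ and let $r_0=\min\{Z_1,1-Z_1\}$. Under either distribution, $P_Z(r)=2r$ and $P_{XYZ}(r)=2r/\kappa$ for $r\le r_0$. Also $n_{XYZ,1}=n_{XZ,1}=n_{YZ,1}=k$ almost surely. Given $\rho_1=r<r_0$,
$$n_{Z,1}-k\sim\text{Binomial}\Big(n-1-k,\ \frac{2r-2r/\kappa}{1-2r/\kappa}\Big).$$
So the five arguments of $h_n$ have the same distribution under $P_0$ and $P_1$ on the event $\rho_1<r_0$.

The variable $P_{XYZ}(\rho_1)$ is $\text{Beta}(k,n-k)$ and independent of $W_1$, and $2r_0$ is uniform on $[0,1]$. Hence $\mathbb P(\rho_1\ge r_0)\le\kappa k/n$. The two expectations differ by at most $2\kappa(k/n)\sup|h_n|=o(1)$. ∎

## Appendix G: Auxiliary Lemmas

**Lemma G.1.** *Let $N(r)$ count how many of $n-1$ i.i.d. real variables with distribution function $F$ are at most $r$. There is an absolute constant $C$ such that, for $3\le k<n$,*
$$\mathbb E\sup_{r:\,N(r)\ge k}\Big|\log\frac{N(r)}{nF(r)}\Big|\le\frac C{\sqrt k}.$$

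*Proof.* By the quantile transform, $N(r)$ counts the uniform variables that are at most $F(r)$, whether or not $F$ has jumps. Represent their order statistics as $G_i/G_n$, where $G_i$ is the $i$th partial sum of independent standard exponentials. If $N(r)=i$, then $G_i/G_n\le F(r)\le G_{i+1}/G_n$. So the supremum is at most
$$\frac1k+2\sup_{i\ge k}|\log(G_i/i)|.$$
The sequence $G_i/i$ is a reverse martingale. The function $h(x)=\max\{x,1/x\}-1$ is convex and dominates $|\log x|$. Doob's inequality gives
$$\mathbb E\sup_{i\ge k}h(G_i/i)^2\le4\,\mathbb Eh(G_k/k)^2\le\frac4k+\frac{4(k+2)}{(k-1)(k-2)}.\qquad∎$$

The next lemma is a version for balls of the standard domination argument for log-likelihood ratios; compare Barron [20].

**Lemma G.2.** *Let $\mu\ll\nu$ be probability measures on $\mathbb R^N$, let $g=d\mu/d\nu$, and let $W\sim\mu$ satisfy $\mathbb E\log^+g(W)<\infty$. For each $n$, fix a norm obtained from $\ell_\infty$ by multiplying coordinates by factors of at least one. Let $B_n$ be the closed ball about $W$ in this norm, with a random radius $r_n>0$ that tends to zero in probability. Then*
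$$G_n:=\log\frac{\mu(B_n)}{\nu(B_n)}\to\log g(W)\quad\text{in }L^1,$$
*and $\mathbb E|G_n|\le2\,\mathbb E\log^+g(W)+C_N$, where $C_N$ depends only on $N$.*

*Proof.* The Besicovitch covering theorem for cubes [19] gives, for finite measures $\mu_1$ and $\mu_2$,
$$\mu_2\Big\{w:\sup_{r>0}\frac{\mu_1(B(w,r))}{\mu_2(B(w,r))}>s\Big\}\le\frac{c_N\,\mu_1(\mathbb R^N)}s.\tag{12}$$
A linear change of variables shows that the same $c_N$ works for all our norms.

Approximate $g$ in $L^1(\nu)$ by a continuous, compactly supported function $h$. The $\nu$-average of $h$ over $B_n$ tends to $h(W)$ in probability. Apply (12) to $|g-h|\,d\nu$, and Markov's inequality to $|g-h|$. They show that the errors from replacing $g$ by $h$ are small outside a set whose $\nu$-measure is small uniformly in $n$. Since $\mu\ll\nu$, its $\mu$-measure is uniformly small too. As $g(W)>0$ almost surely, $G_n\to\log g(W)$ in probability.

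For $s>0$, (12) gives $\mathbb P(G_n<-s)\le c_Ne^{-s}$. The set where $\sup_r\mu(B(w,r))/\nu(B(w,r))>e^s$ has $\nu$-measure at most $c_Ne^{-s}$. Its $\mu$-measure is therefore at most $\mu\{g>e^{s/2}\}+c_Ne^{-s/2}$. Thus
$$\mathbb P(|G_n|>s)\le\mathbb P(2\log g(W)>s)+2c_Ne^{-s/2}.$$
The right side is integrable in $s$ and does not depend on $n$. This gives both uniform integrability and the stated bound. ∎

**Lemma G.3.** *Every even, log-concave probability density $g$ on $\mathbb R^p\times\mathbb R^q$ satisfies*
$$\int g(s,0)\,ds\int g(0,s')\,ds'\le\binom{p+q}p\,g(0,0).$$

*Proof.* The maximum of $g$ is $g_0=g(0,0)$. For $0<h<1$, the set $C_h=\{g>hg_0\}$ is symmetric and convex. Let $C_h'$ and $C_h''$ be its sections by the two coordinate subspaces. It contains their convex hull, which has volume $|C_h'||C_h''|/\binom{p+q}p$.

Both section volumes decrease in $h$. Chebyshev's integral inequality therefore gives
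$$\frac1{g_0}\binom{p+q}p=\binom{p+q}p\int_0^1|C_h|\,dh\ge\int_0^1|C_h'|\,dh\int_0^1|C_h''|\,dh.$$
The right side equals $g_0^{-2}\int g(s,0)\,ds\int g(0,s')\,ds'$. ∎
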